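# The Price of Parallel Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three conditionally independent outcomes can identify a causal effect under unmeasured confounding, even if the exposure affects all of them. In this paper, we determine how accurately the effect can then be estimated. We consider a binary exposure and a confounder with $k$ levels, some possibly rare, under quantitative versions of the identifying rank and ordering conditions. Overlap is described by a concave function $\phi$. For a fixed number of outcomes, the minimax risk is the $(k-1)$-fold iterate of $\phi$ at $n^{-1/2}$, up to factors polynomial in $k$ and in the inverse rank and separation constants. If the latent exposure odds lie in $[1/\Lambda,\Lambda]$, this is $\min(1,\Lambda^{k-1}n^{-1/2})$. If the inverse latent propensity scores have means at most $M$, where $M\ge4$, the exact rate for fixed $k$ is $n^{-1/2^k}$. This rate becomes $n^{-1/4}$ when a strict majority of the auxiliary outcomes are assumed to be unaffected. In a linear model with a bounded continuous confounder, sub-Gaussian errors and the same moment bound, the minimax rate is $1/\log\log n$.

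*Keywords:* Causal inference; Latent confounding; Minimax lower bound; Negative control; Overlap.

## 1 Introduction

Methods that adjust for an unmeasured confounder through proxies usually need one proxy that the exposure does not affect (e.g. Kuroki and Pearl, 2014; Miao et al., 2018). Zhou et al. (2020) removed this requirement. They recover the levels of the confounder separately in each exposure group from three conditionally independent outcomes, and then pair the levels across groups by their ranks. This identifies causal effects for any finite number of levels, and their estimator is asymptotically normal at each fixed distribution.

In this paper, we ask how far these results can be strengthened to guarantees that hold uniformly over the model. A rare level that goes unnoticed in one exposure group shifts the ranks of the levels above it, so that common levels are paired incorrectly. Overlap limits this error, but its protection weakens with each additional level. We prove lower and upper bounds in which the overlap condition is composed with itself $k-1$ times.

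As an example, suppose that the exposure is binary, the rank and ordering conditions hold with fixed margins, and the inverse latent propensity scores have means at most 4. With a five-level confounder, the effect can be estimated at rate $n^{-1/2}$ if the confounder is measured. The minimax rate is $n^{-1/4}$ with negative control outcomes, and $n^{-1/32}$ with parallel outcomes.

The pairing of latent levels has been studied as an identification problem. Deaner (2023) used rank invariance to obtain partial identification when the exposure affects the proxies, and Jun and Zincenko (2026) derived identified sets under a discrete confounder. Guo et al. (2025) reviewed methods based on latent decompositions. Finite-sample bounds for such decompositions typically depend on the probability of the rarest level (e.g. Anandkumar et al., 2012). Saha et al. (2026) gave finite-sample bounds for causal effects from three proxies that are not affected by the exposure, so that no pairing is needed. For measured confounders, Khan and Tamer (2010) studied weak overlap, and Zeng et al. (2024) studied many levels. To our knowledge, the minimax cost of pairing by rank has not previously been determined.

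## 2 A minimax framework for parallel outcomes

Let $X\in\{0,1\}$ be the exposure, $U$ a latent confounder, and $Y(x)=(Y^{(1)}(x),\ldots,Y^{(p)}(x))$ the potential outcomes, where $p\ge3$. The data are $n$ independent copies of $(X,Y)$, with $Y=Y(X)$. We keep two assumptions of Zhou et al. (2020).

*Assumption 1* (Latent ignorability). $X\perp\!\!\!\perp Y(x)\mid U$ for $x=0,1$.

*Assumption 2* (Parallel outcomes). Given $(U,X)$, the components of $Y$ are mutually independent.

Until Section 4, $Y^{(1)}$ is binary, and $U,Y^{(2)},\ldots,Y^{(p)}$ take values in $\{1,\ldots,k\}$, where $k\ge2$. We call $Y^{(2)},\ldots,Y^{(p)}$ the auxiliary outcomes. The parameter $\theta$ consists of

$$w_x(u)=\mathrm{pr}(U=u,X=x),\qquad m_x(u)=\mathrm{pr}(Y^{(1)}=1\mid u,x),$$

and the $k\times k$ matrices $A_x^{(j)}$, $j\ge2$, whose $u$th columns are the distributions of $Y^{(j)}$ given $(u,x)$. We call a pair $(u,x)$ a cell, and $w_x(u)$ its mass. Write $\bar w=w_0+w_1$ and $e_x(u)=\mathrm{pr}(X=x\mid u)$. The target is

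$$\tau(\theta)=E\{Y^{(1)}(1)-Y^{(1)}(0)\}=\sum_u\bar w(u)\{m_1(u)-m_0(u)\}.$$

An *overlap function* is a continuous, concave, non-decreasing map $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. It satisfies

$$t\le\phi(t)\quad(t\le1),\qquad \phi(ct)\le c\,\phi(t)\quad(c\ge1).\tag{1}$$

We write $\phi^i$ for its $i$-fold composition, with $\phi^0$ the identity. For $i\ge1$, $\phi^i$ is again an overlap function. Fix $\phi$, $0<\kappa\le1/2$ and $0<\gamma\le1/(4k)$.

*Condition 1* (Rank). All singular values of each $A_x^{(j)}$ are at least $\kappa$.

*Condition 2* (Separation). $m_x(u+1)-m_x(u)\ge\gamma$ for all $x$ and $u<k$.

*Condition 3* (Overlap). For all $u$ and $x$: (i) $w_x(u)>0$ and $\mathrm{pr}(X=x)\ge1/4$; (ii) $w_{1-x}(u)\le\phi\{w_x(u)\}$.

For example, with $\phi(t)=\min(1,\Lambda t)$, Condition 3(ii) says that the odds $e_1(u)/e_0(u)$ lie in $[1/\Lambda,\Lambda]$.

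Let $\Theta$ be the set of parameters satisfying Conditions 1–3. These imply the full rank and no qualitative interaction conditions in Theorem 1 of Zhou et al. (2020), so $\tau$ is identified throughout $\Theta$. We impose no uniform lower bound on $\bar w(u)$. The minimax risk is

$$R_n(\Theta)=\inf_{\hat\tau}\sup_{\theta\in\Theta}E_\theta|\hat\tau-\tau(\theta)|.$$

## 3 Nonparametric minimax rates

### 3.1 Lower bound

We construct two parameters that have almost the same cells but pair them differently. Fix $1\le\ell\le k$, cell masses $w$ with $\mathrm{pr}(X=1)\ge1/4$, and numbers $1/4\le\nu_1<\cdots<\nu_{k+1}\le3/4$. Let $\sigma$ be the cycle $1\to2\to\cdots\to\ell\to1$, fixing all other levels. Let $H=I/2+\mathbf 1\mathbf 1^{\mathrm T}/(2k)$, whose smallest singular value is $1/2$.

Under $\theta$, the masses are $w$, every $A_x^{(j)}$ equals $H$, and

$$m_0=m_1=(\nu_1,\ldots,\nu_\ell,\nu_{\ell+2},\ldots,\nu_{k+1}).$$

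The exposure therefore has no effect on any outcome.

The parameter $\theta'$ agrees with $\theta$ in the unexposed group. In the exposed group, the $u$th column of each $A_1'^{(j)}$ is the $\sigma(u)$th column of $H$, and

$$w_1'(u)=w_1\{\sigma(u)\},\qquad m_1'=(\nu_2,\ldots,\nu_{k+1}).$$

Hence

$$\tau(\theta)=0,\qquad\tau(\theta')=\sum_{u\le\ell}\bar w'(u)(\nu_{u+1}-\nu_u).\tag{2}$$

For $u\ne\ell$, the cell $(u,1)$ of $\theta'$ is an exact copy of the cell $(\sigma(u),1)$ of $\theta$. The observed distributions thus differ in only one cell, of mass $w_1(1)$. Define

$$\xi_n=\max\{n^{-1},\,(2k)^{-(p-3)/2}n^{-1/2}\},$$

so that $\xi_n=n^{-1/2}$ when $p=3$.

**Lemma 1.** If $w_1(1)\le\xi_n/(8k)$, the total variation distance between the distributions of the sample under $\theta$ and $\theta'$ is at most $1/2$. Every estimator then has risk at least $\tau(\theta')/4$ at one of the two parameters.

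Condition 3(ii) for $\theta$ links $w_1(u)$ to $w_0(u)$, while the same condition for $\theta'$ links $w_0(u)$ to $w_1(u+1)$. Along the sequence $w_1(1),w_0(1),w_1(2),\ldots$, the mass may therefore grow by one application of $\phi$ at each step. It must return to its starting value after $2\ell$ steps. Taking $\ell=k-1$, and assigning the remaining probability to the last level, gives our main lower bound.

**Theorem 1.** *For every $n\ge1$, $k\ge2$, $p\ge3$ and overlap function $\phi$,*

$$R_n(\Theta)\ge\frac{\phi^{k-1}(\xi_n)}{128k}.$$

### 3.2 Estimation

We now show that this construction is essentially the least favourable one. Let $P_\theta$ be the probability table of $(X,Y^{(1)},Y^{(2)},Y^{(3)})$, and $\hat P$ its empirical version. Let $\bar\Theta$ be the compact set obtained by allowing zero masses in Condition 3(i). Define

$$\hat\theta\in\arg\min_{\theta\in\bar\Theta}\|P_\theta-\hat P\|_2,\tag{3}$$

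where norms of arrays are entrywise. This is the least squares criterion of Zhou et al. (2020, §S5), with Conditions 1–3 imposed as constraints. As in Donoho and Liu (1991), we bound its risk through a modulus of continuity.

Let $q_x(u)$ be the distribution of the first three outcomes given $(u,x)$. Their potential outcomes have distribution $Q_x=\sum_u\bar w(u)q_x(u)$. For any $\theta,\theta'\in\bar\Theta$, put

$$\delta=\frac{5\,\|P_\theta-P_{\theta'}\|_2}{\gamma\kappa^2}.$$

We say that the cell $(u,x)$ of $\theta$ is *matched* with the cell $(v,x)$ of $\theta'$ if $|m_x(u)-m_x'(v)|<\gamma/2$.

**Lemma 2.** In each exposure group, every cell has at most one match, and matching preserves the order of levels. Unmatched cells have mass at most $\delta$, and matched cells satisfy

$$\|w_x(u)q_x(u)-w_x'(v)q_x'(v)\|_1\le\delta.$$

Lemma 2 does not involve the probability of the rarest level. The matchings in the two groups may disagree. Since both preserve order, however, any disagreement extends along a chain that has an unmatched cell at each end. Overlap then bounds the masses along the chain.

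**Lemma 3.** For $x=0,1$, $\ \|Q_x-Q_x'\|_1\le8k^2\phi^{k-1}(\delta)$.

**Theorem 2.** *For every $\theta\in\Theta$, the estimator (3) satisfies*

$$E|\tau(\hat\theta)-\tau(\theta)|\le\max_xE\|\hat Q_x-Q_x\|_1\le\frac{80k^2}{\gamma\kappa^2}\,\phi^{k-1}(n^{-1/2}).$$

By (1), the ratio of the bounds in Theorems 1 and 2 is bounded uniformly in $n$ and $\phi$. For fixed $p$, this bound is polynomial in $k$, $1/\gamma$ and $1/\kappa$. We record the consequences under two common forms of overlap.

**Corollary 1** (Strict overlap). *Fix $p$, $\kappa$ and $\Lambda>1$, and let $\phi(t)=\min(1,\Lambda t)$ and $\gamma=1/(4k)$. Up to factors polynomial in $k$, the minimax risk is*

$$\min(1,\Lambda^{k-1}n^{-1/2}).$$

*If $k/\log n\to c<\infty$, the risk tends to zero when $c<1/(2\log\Lambda)$, and stays bounded away from zero when $c>1/(2\log\Lambda)$.*

**Corollary 2** (Moment overlap). *Replace Condition 3(ii) by*

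$$E\{e_x(U)^{-a}\}\le M\qquad(x=0,1),\tag{4}$$

*where $a>0$ and $M\ge2^{a+1}$, and put $\rho=a/(1+a)$. For fixed $k,p,\kappa,\gamma,a$ and $M$, the minimax risk is of exact order $n^{-\rho^{k-1}/2}$. For $a=1$, this is $n^{-1/2^k}$.*

*Remark 1.* Under (4) with $a=1$, rare levels are harmless if $U$ is measured. The cell mean estimates $m_x(u)$ with expected error $O[\{nw_x(u)\}^{-1/2}]$, and $\bar w(u)^2\le Mw_x(u)$. Stratification therefore has risk $O\{k(M/n)^{1/2}\}$.

*Remark 2.* Since $\xi_n\ge1/n$, the lower bound $\phi^{k-1}(1/n)/(128k)$ holds however fast $p$ grows. Under (4) with $a=1$, no number of outcomes gives a rate better than $n^{-1/2^{k-1}}$. Additional outcomes can compensate for at most one level of the confounder.

*Remark 3.* These results do not contradict the asymptotic normality in Theorem S2 of Zhou et al. (2020), which holds $\theta$ fixed. Once every cell of $\theta$ has mass above $\delta$, both matchings are the identity and there are no chains.

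### 3.3 Sparse effects

We next ask how many unaffected outcomes are needed to remove the iteration. Let $\Theta_s$ be the subset of $\Theta$ on which $A_0^{(j)}\ne A_1^{(j)}$ for at most $s$ of the $p-1$ auxiliary outcomes. Which outcomes these are is unknown.

If $2s<p-1$, any two parameters in $\Theta_s$ share a negative control outcome. Otherwise, the shift in Section 3.1 can be attributed to half of the auxiliary outcomes under $\theta$, and to the other half under $\theta'$.

**Theorem 3.** *If $2s\ge p-1$, the bounds in Theorems 1 and 2 also hold for $R_n(\Theta_s)$. If $2s<p-1$, then*

$$\frac{\phi(\xi_n)}{128k}\le R_n(\Theta_s)\le\frac{40k^{3/2}p^{1/2}}{\kappa^2}\,\phi(n^{-1/2}).$$

*In the setting of Corollary 2 with $a=1$, the exact rates in the two cases are $n^{-1/2^k}$ and $n^{-1/4}$, respectively.*

In linear models, Zhou et al. (2020) showed that identification does not require the majority-type condition of Wang et al. (2017). Theorem 3 shows that in the categorical model, a majority is exactly the threshold at which the iteration disappears from the minimax risk.

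## 4 Minimax rate in linear structural equation models

For a continuous confounder, Zhou et al. (2020, Condition S4) align the exposure groups by assuming that the confounder has an additive effect that is bounded on at least one side. We study a simple model with this structure:

$$Y^{(j)}=\alpha_jU+\beta_jX+\epsilon_j,\qquad j=1,\ldots,p.\tag{5}$$

*Condition 4* (Linear model). The confounder has a density on $[0,1]$, and (4) holds with $a=1$ and $M\ge4$. The coefficients satisfy $1/2\le\alpha_j\le1$ and $|\beta_j|\le1$. The errors are independent of each other and of $(U,X)$, and $E(e^{t\epsilon_j})\le e^{t^2/2}$ for all real $t$.

The coefficients and distributions are otherwise unknown, and no sparsity is assumed. A lower bound follows by placing the construction of Section 3.1 on a grid whose size is of order $\log\log n$.

For estimation, let $K_x(s)=\log E(e^{sU}\mid X=x)$. As in the identity of Kotlarski (1967), the error distributions cancel from

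$$r_x(t)=\frac{E(Y^{(1)}e^{tY^{(2)}}\mid X=x)}{E(e^{tY^{(2)}}\mid X=x)}=\beta_1x+\alpha_1K_x'(\alpha_2t).\tag{6}$$

Let $\hat r_x(t)$ be the sample version of this ratio, truncated to $[-2,2]$ and set to zero if the group is empty. For $n\ge e^{16}$, put $T=(\log n)^{1/2}/4$ and $J=1+\lfloor\log_2T\rfloor$, and define

$$\hat\beta_1=\frac1J\sum_{i=0}^{J-1}2^{-i}\int_0^{2^i}\{\hat r_1(t)-\hat r_0(t)\}\,dt.$$

A single term of this average may be badly confounded, but overlap bounds the sum of the biases by a telescoping series.

**Theorem 4.** *Under model (5) and Condition 4, with $M$ fixed, the minimax absolute-error risk for $\beta_1$ is of exact order $1/\log\log n$, uniformly in $p\ge3$. In particular, for $n\ge e^{16}$,*

$$E|\hat\beta_1-\beta_1|\le(1+6\log M)/J+22Mn^{-1/4}.$$

*The lower bound holds even if the $\alpha_j$ and the error distributions are known, whatever these distributions are.*

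## 5 Numerical illustration

Table 1 gives the construction of Section 3.1 with $k=\ell=6$ and $p=3$. Under both parameters, the propensity score is monotone in $u$ and lies in $[0.1,0.9]$.

*Table 1: Two identified models, with masses multiplied by 191,908*

| $u$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $w_0=w_0'$ | 9 | 729 | 59049 | 59049 | 729 | 9 |
| $w_1$ | 1 | 81 | 6561 | 59049 | 6561 | 81 |
| $w_1'$ | 81 | 6561 | 59049 | 6561 | 81 | 1 |
| $m_0=m_1=m_0'$ | 0.25 | 0.30 | 0.35 | 0.50 | 0.65 | 0.70 |
| $m_1'$ | 0.30 | 0.35 | 0.50 | 0.65 | 0.70 | 0.75 |

By (2), the causal risk differences are $0$ and $0.146$. By Lemma 1, the two error probabilities of any test between these models sum to at least $1/2$ for every $n\le1.5\times10^7$.

The difficulty also arises with a familiar confounder distribution and a constant effect. Take $p=3$, $\ell=k$ and $\nu_u=1/4+(u-1)/(2k)$. Under $\theta$, let $U-1$ be binomial with parameters $(k-1,1/2)$, and let $X$ be an independent fair coin. Under $\theta'$, the effect is $1/(2k)$ at every level, and $e_1(u)=1-u/k$ for $u<k$. Here $w_1(1)=2^{-k}$, so Lemma 1 applies whenever $n\le4^k/(64k^2)$.

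## 6 Discussion

Our results separate two tasks in the parallel-outcome approach. Under Conditions 1 and 2, recovering the cells within an exposure group is stable, however rare some levels are. Pairing the cells across groups accounts for the iteration of $\phi$.

The bounds are worst-case statements, and the lower bounds use confounder distributions with thin tails. They need not persist under a known lower bound on the probabilities or density of $U$, and they do not concern the sparse linear model in Theorem 2 of Zhou et al. (2020). We have not determined the exact polynomial dependence on $k$. The estimator (3) uses $(k,\kappa,\gamma,\phi)$ and solves a non-convex problem, so adaptation and efficient computation also remain open.

## Supplementary material

### S1 Proof of Lemma 1

The two distributions of $(X,Y)$ agree when $X=0$. At a point $(1,y)$, they differ in absolute value by

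$$w_1(1)(\nu_{\ell+1}-\nu_1)\prod_{j\ge2}H_{y_j,1}.$$

Since $\nu_{\ell+1}-\nu_1\le1/2$, the total variation distance $\Delta$ between the samples is at most $nw_1(1)/2$.

Under $\theta$, every point $(1,y)$ has probability at least $(2k)^{1-p}/16$. The chi-squared divergence for one observation is thus at most $8w_1(1)^2(2k)^{p-1}$. This also bounds the Kullback–Leibler divergence, so Pinsker's inequality gives

$$\Delta\le2w_1(1)\{n(2k)^{p-1}\}^{1/2}.$$

If $w_1(1)\le\xi_n/(8k)$, at least one of the two bounds on $\Delta$ is at most $1/2$. By Le Cam's two-point inequality, the two risks of any estimator sum to at least $(1-\Delta)|\tau(\theta)-\tau(\theta')|$. ∎

### S2 Proof of Theorem 1

Take $1\le\ell\le k-1$ and $\xi,\lambda\in(0,1]$. Put $t_i=\phi^{\min(i,2\ell-i)}(\xi)$ for $0\le i\le2\ell$, and suppose that

$$\lambda\sum_{i=0}^{2\ell-1}t_i\le\frac12,\qquad\lambda\xi\le\frac{\xi_n}{8k}.\tag{S1}$$

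For $u\le\ell$, set $w_1(u)=\lambda t_{2u-2}$ and $w_0(u)=\lambda t_{2u-1}$. Divide the remaining probability equally among the cells with $u>\ell$. Both parameters then satisfy Condition 3(i). Since $t_{2\ell}=t_0$, we have $w_1'(u)=\lambda t_{2u}$ for $u\le\ell$.

Of two adjacent terms $t_i$ and $t_{i'}$, one is the image of the other under $\phi$. Hence (1) gives $\lambda t_{i'}\le\lambda\phi(t_i)\le\phi(\lambda t_i)$, in either order. This proves Condition 3(ii) for $u\le\ell$, and for $u>\ell$ the two masses are equal.

Let $u^*=\lceil\ell/2\rceil$ and $\nu_1=1/4$. Set $\nu_{u+1}-\nu_u=1/4$ for $u=u^*$, and $1/(4k)$ otherwise. Then $\nu_{k+1}<3/4$, and Conditions 1 and 2 hold. One cell of level $u^*$ under $\theta'$ has mass $\lambda t_\ell$, so (2) gives $\tau(\theta')\ge\lambda t_\ell/4$. By Lemma 1, every estimator has risk at least

$$\lambda\phi^\ell(\xi)/16\tag{S2}$$

at $\theta$ or $\theta'$. The choice $\ell=k-1$, $\lambda=1/(8k)$ and $\xi=\xi_n$ satisfies (S1). ∎

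### S3 Proof of Lemma 2

Uniqueness of matches follows from Condition 2. If $u<\tilde u$ are matched with $v$ and $\tilde v$, then

$$m_x'(v)<m_x(u)+\gamma/2\le m_x(\tilde u)-\gamma/2<m_x'(\tilde v),$$

so matching preserves order.

For the bounds, we combine the matrix factorization of Hu (2008) with division by eigenvalue differences, as in Davis and Kahan (1970). Fix $x$ and omit it from the notation. Write $A=A^{(2)}$, $B=A^{(3)}$, $W=\mathrm{diag}(w)$, $D_1=\mathrm{diag}(m)$ and $D_0=I-D_1$. The slice of $P_\theta$ at $X=x$, $Y^{(1)}=y$ is $T_y=AWD_yB^{\mathrm T}$. Define

$$Z=WB^{\mathrm T}(B')^{-\mathrm T},\qquad Z'=A^{-1}A'W',$$

$$F_y=A^{-1}(T_y-T_y')(B')^{-\mathrm T}=D_yZ-Z'D_y'.$$

Let $f_{uv}=\{F_0(u,v)^2+F_1(u,v)^2\}^{1/2}$. Condition 1 gives $\|f\|_2\le\|P_\theta-P_{\theta'}\|_2/\kappa^2$. Direct calculation shows that

$$\{m(u)-m'(v)\}Z_{uv}=\{1-m'(v)\}F_1(u,v)-m'(v)F_0(u,v),$$

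$$\{m(u)-m'(v)\}Z_{uv}'=\{1-m(u)\}F_1(u,v)-m(u)F_0(u,v).$$

Consequently, when $u$ and $v$ are not matched with each other,

$$\max(|Z_{uv}|,|Z_{uv}'|)\le f_{uv}/|m(u)-m'(v)|.\tag{S3}$$

For fixed $u$, Condition 2 bounds the sum over all $v$ not matched with $u$:

$$\sum_v|m(u)-m'(v)|^{-2}\le2\sum_{i\ge0}(\gamma/2+i\gamma)^{-2}<10/\gamma^2.\tag{S4}$$

The same bound holds with the roles of $u$ and $v$ exchanged.

Since $WB^{\mathrm T}=Z(B')^{\mathrm T}$ and $A'W'=AZ'$, the slices at $Y^{(1)}=y$ of $w(u)q(u)$ and $w'(v)q'(v)$ are, respectively,

$$D_y(u,u)\sum_jZ_{uj}A_{\cdot u}(B'_{\cdot j})^{\mathrm T},\qquad D_y'(v,v)\sum_iZ_{iv}'A_{\cdot i}(B'_{\cdot v})^{\mathrm T}.$$

Each outer product has entrywise $\ell_1$ norm one. If $u$ is unmatched, then (S3), (S4) and the Cauchy–Schwarz inequality give

$$w(u)\le\sum_j|Z_{uj}|\le\sqrt{10}\,\|f\|_2/\gamma\le\delta.$$

An unmatched $v$ is treated in the same way. If $u$ and $v$ are matched, then

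$$\begin{aligned}\|w(u)q(u)-w'(v)q'(v)\|_1&\le\sum_y|F_y(u,v)|+\sum_{j\ne v}|Z_{uj}|+\sum_{i\ne u}|Z_{iv}'|\\&\le(2+20/\gamma^2)^{1/2}\|f\|_2\le\delta.\end{aligned}$$

∎

### S4 Proofs of Lemma 3 and Theorem 2

By Condition 3(ii) and (1), $\bar w(u)\le2\phi\{w_x(u)\}$, and hence

$$z\,\bar w(u)\le2\phi\{z\,w_x(u)\}\qquad(0\le z\le1).\tag{S5}$$

Lemma 3 is trivial if $\delta\ge1$, so assume $\delta<1$. Put $\eta=k\phi^{k-1}(\delta)$.

*Step 1: the graph.* Take the $2k$ levels of $\theta$ and $\theta'$ as vertices. Join two levels by an edge labelled $x$ if their cells in group $x$ are matched. Each vertex has at most one edge of each label, so the components are alternating cycles and paths, including single vertices.

On a cycle, following an edge labelled 0 and then an edge labelled 1 is an increasing permutation of a finite set of levels of $\theta$. It is therefore the identity. Thus every cycle consists of two levels that are matched in both groups.

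*Step 2: the paths.* List the vertices of all paths consecutively, one path after another, as $z_1,\ldots,z_L$, where $L\le2k$. Call the two cells of each vertex incoming and outgoing, so that each edge of a path matches an outgoing cell with the next incoming cell. The first and last cells of each path are unmatched.

Let $b_i$ and $c_i$ be the incoming and outgoing masses of $z_i$. Lemma 2 and Condition 3(ii) give

$$b_1,c_L\le\delta,\qquad|c_i-b_{i+1}|\le\delta,\qquad c_i\le\phi(b_i),\qquad b_i\le\phi(c_i).$$

The second inequality also holds between consecutive paths, where both masses are at most $\delta$.

Say that the cells with masses $c_i$ and $b_{i+1}$, when they exist, are at position $i$. We claim that they have mass at most $(i+1)\phi^i(\delta)$. This holds for $i=0$, and by induction and (1),

$$c_i\le\phi\{i\phi^{i-1}(\delta)\}\le i\phi^i(\delta),\qquad b_{i+1}\le c_i+\delta\le(i+1)\phi^i(\delta).$$

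The same argument applies from the other end. Every cell on a path therefore has mass at most $\eta$, except possibly when $L=2k$ and the two cells at position $k$ are matched with each other.

In that exceptional case, the two cells belong to the same exposure group. All $k$ cells of $\theta$ in the other group have mass at most $\eta$, so Condition 3(i) gives $k\eta\ge1/4$. Hence $\|Q_x-Q_x'\|_1\le2\le8k\eta$, as required. In every other case, the paths contribute at most $2L\eta$ to $\|Q_x-Q_x'\|_1$.

*Step 3: the cycles.* Suppose that $u$ and $v$ are matched in both groups. By Lemma 2,

$$|\bar w(u)-\bar w'(v)|\le2\delta,\qquad w_x(u)\|q_x(u)-q_x'(v)\|_1\le2\delta.$$

Applying (S5) with $z=\|q_x(u)-q_x'(v)\|_1/2$ yields

$$\|\bar w(u)q_x(u)-\bar w'(v)q_x'(v)\|_1\le2\delta+4\phi(\delta)\le3\eta,$$

since $k\ge2$. There are $k-L/2$ cycles, so the paths and cycles together contribute at most $4k\eta$. This proves Lemma 3.

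*Step 4: the risk.* We have $E\|\hat P-P_\theta\|_2^2\le1/n$, and (3) gives $\|P_{\hat\theta}-P_\theta\|_2\le2\|\hat P-P_\theta\|_2$. By Lemma 3, Jensen's inequality and (1),

$$E\|\hat Q_x-Q_x\|_1\le8k^2\phi^{k-1}\!\left(\frac{10}{\gamma\kappa^2\sqrt n}\right)\le\frac{80k^2}{\gamma\kappa^2}\phi^{k-1}(n^{-1/2}).$$

Finally, $|\tau(\hat\theta)-\tau(\theta)|\le\sum_x\|\hat Q_x-Q_x\|_1/2$. ∎

### S5 Proofs of Corollaries 1 and 2

In Corollary 1, $\phi^{k-1}(t)=\min(1,\Lambda^{k-1}t)$, so only the last claim needs proof. In §S2, take $\ell=k-1$, $\xi=\Lambda^{1-k}$ and $\lambda=(\Lambda-1)/(2\Lambda+2)$. Then $t_i=\Lambda^{-|i-\ell|}$, and the first part of (S1) holds. The second holds for large $n$ when $c\log\Lambda>1/2$, because $\xi=n^{-c\log\Lambda+o(1)}$ and $\xi_n/(8k)=n^{-1/2+o(1)}$. By (S2), the risk is at least $\lambda/16$.

For Corollary 2, write

$$E\{e_x(U)^{-a}\}=\sum_u\bar w(u)^{1+a}/w_x(u)^a.$$

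Bounding each term by $M$ shows that (4) implies Condition 3(ii) with $\phi(t)=\min\{1,M(t/M)^\rho\}$. For this function, $\phi^i(t)\le M(t/M)^{\rho^i}\le Mt^{\rho^i}$. Theorem 2 gives the upper bound.

For the lower bound, use §S2 with $\phi(t)=\min(1,t^\rho)$, $\lambda=1/(8k)$, $\xi=\xi_n$ and any $\ell\le k-1$. Under either parameter, a level $u\le\ell$ with $w_x(u)=\lambda t$ has $\bar w(u)\le2\lambda t^\rho$. It contributes at most $2^{1+a}\lambda$ to the sum above. The other levels have propensity score $1/2$ and contribute at most $2^a$ in total. Thus (4) holds, and (S2) with $\ell=k-1$ gives the result. ∎

### S6 Proof of Theorem 3

*The case $2s\ge p-1$.* Start from the pair in §S2, and choose $\lfloor(p-1)/2\rfloor$ auxiliary outcomes. Under both parameters, replace each chosen $Y^{(j)}$ by $\sigma^{-1}(Y^{(j)})$ when $X=1$. This bijection of the sample space preserves Conditions 1–3, $\tau$ and the total variation distance.

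Under $\theta$, only the chosen outcomes are now affected. Under $\theta'$, they are unaffected, because $H_{\sigma(y),\sigma(u)}=H_{y,u}$. Both parameters therefore lie in $\Theta_s$. The upper bound is inherited from Theorem 2.

*The case $2s<p-1$.* For the lower bound, take $\ell=1$, $\lambda=1/(8k)$ and $\xi=\xi_n$ in §S2. Then $\sigma$ is the identity, and both parameters lie in $\Theta_0$.

The upper bound uses a bridge function, as in Miao et al. (2018). For each $j\ge2$, fix another auxiliary index $j^+$, and let $P_\theta^j$ be the table of $(X,Y^{(1)},Y^{(j)},Y^{(j^+)})$. Let $\theta'$ minimize $\sum_j\|P_{\theta'}^j-\hat P^j\|_2^2$ over the closure of $\Theta_s$. Then

$$d=\Big(\sum_j\|P_{\theta'}^j-P_\theta^j\|_2^2\Big)^{1/2}$$

satisfies $E(d)\le2(p/n)^{1/2}$.

Some auxiliary outcome $j$ is unaffected under both $\theta$ and $\theta'$. Fix $x$, and use the notation of §S3 with $(j,j^+)$ in place of $(2,3)$. Put

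$$h=A^{-\mathrm T}m_x,\qquad g=(A')^{\mathrm T}h-m_x',\qquad C=\sqrt k/\kappa.$$

Then $\|h\|_2\le C$, $\|h-\mathbf 1\|_2\le2C$ and $|g(u)|\le2C$. Moreover,

$$\sum_yT_y^{\mathrm T}(h-y\mathbf 1)=0,\qquad\sum_y(T_y')^{\mathrm T}(h-y\mathbf 1)=B'W'g.$$

Subtracting these identities gives $\|W'g\|_2\le\sqrt5\,Cd/\kappa$. By (S5) with $z=|g(u)|/(2C)$,

$$\bar w'(u)|g(u)|\le4C\phi(2d/\kappa)\le8C\phi(d)/\kappa.$$

The vectors $A\bar w$ and $A'\bar w'$ are the marginal distributions of $Y^{(j)}$. Each of their entries sums $4k$ table entries, so $\|A\bar w-A'\bar w'\|_2\le2\sqrt k\,d$. For $d\le1$, it follows that

$$|m_x^{\mathrm T}\bar w-(m_x')^{\mathrm T}\bar w'|=|h^{\mathrm T}(A\bar w-A'\bar w')+g^{\mathrm T}\bar w'|\le10k^{3/2}\kappa^{-2}\phi(d).$$

For $d>1$ this inequality is trivial. Summing over $x$, and using Jensen's inequality and (1), gives the upper bound.

The rates under (4) follow from the two choices of $\phi$ in §S5, where the moment condition was verified for every $\ell\le k-1$. ∎

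### S7 Proof of Theorem 4

*Lower bound.* For $n\ge3$, let $L=\lceil\log_{3/2}\log_2n\rceil$ and $k=2L+1$. Divide $[0,1]$ into $k$ equal intervals, indexed by $i=-L,\ldots,L$. Put

$$g_i=2^{-(3/2)^{|i|}},\qquad G=\sum_ig_i.$$

Then $G>1.2$ and $g_L\le1/n$. Since $(3/2)^{|i|}\ge|i|$, we also have $\sum_ig_i^{1/2}\le\sum_i2^{-|i|/2}<6$.

In both of the following models, $X$ is a fair coin, and given $X$, $U$ is uniform within each interval. In the first, $U$ is independent of $X$, interval $i$ has probability $g_i/G$, and $\beta_j=0$. In the second, the distribution of $U$ given $X=0$ is unchanged, and $\beta_j=\alpha_j/k$. Given $X=1$, interval $i$ has probability $g_{i+1}/G$, with indices taken cyclically.

The first model has $E\{1/e_x(U)\}=2$. Cyclic neighbours satisfy $g_{i\pm1}\ge g_i^{3/2}$, so in the second model, with the sign depending on $x$,

$$E\{1/e_x(U)\}=\frac32+\frac1{2G}\sum_i\frac{g_i^2}{g_{i\pm1}}\le\frac32+\frac6{2.4}=4.$$

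In both models $Y^{(j)}=\alpha_jV+\epsilon_j$, where $V=U$ in the first and $V=U+X/k$ in the second. The two distributions of $(X,V)$ differ by moving mass $g_L/(2G)\le1/(2n)$. With any common error distributions, the samples are therefore within total variation distance $1/2$. Le Cam's inequality gives risk at least $\alpha_1/(4k)$, which is of order $1/\log\log n$.

*Bias.* Let $S_x(s)=K_x(s)/s$, which lies in $[0,1]$ for $s>0$. By (6),

$$t^{-1}\int_0^tr_x(z)\,dz=\beta_1x+\alpha_1S_x(\alpha_2t).$$

Jensen's inequality and (4) give $\mathrm{pr}(X=x)\ge1/M$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}E(e^{sU}\mid X=1-x)&\le M\,E(e^{sU})\le M^{3/2}\big[E\{e_x(U)e^{2sU}\}\big]^{1/2}\\&\le M^{3/2}\{E(e^{2sU}\mid X=x)\}^{1/2}.\end{aligned}$$

Thus $S_{1-x}(s)\le S_x(2s)+3\log M/(2s)$. With $s_i=\alpha_22^i$, telescoping gives

$$\sum_{i=0}^{J-1}\{S_{1-x}(s_i)-S_x(s_i)\}\le S_x(s_J)-S_x(s_0)+\frac{3\log M}{\alpha_2}\le1+6\log M.$$

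This holds for both values of $x$. The population version of $\hat\beta_1$ is hence within $(1+6\log M)/J$ of $\beta_1$.

*Sampling error.* Fix $x$ and $0\le t\le T$. Let $\hat N$ and $\hat D$ be the sample means of $1(X=x)Y^{(1)}e^{tY^{(2)}}$ and $1(X=x)e^{tY^{(2)}}$. Jensen's inequality gives $D=E(\hat D)\ge e^{-t}/M$. Condition 4 gives

$$E(e^{2tY^{(2)}}\mid U,X)\le e^{4t+2t^2},\qquad E[\{Y^{(1)}-r_x(t)\}^2\mid U,X=x]\le2.$$

Put $\omega=n^{-1/2}e^{2t+t^2}$. Since $\hat N-r_x(t)\hat D$ has mean zero, conditional independence yields

$$E|\hat D-D|\le\omega,\qquad E|\hat N-r_x(t)\hat D|\le\sqrt2\,\omega.$$

As $|r_x(t)|\le2$, truncation cannot increase the error. When $\hat D\ge D/2$, the error is at most $2|\hat N-r_x(t)\hat D|/D$. The complementary event has probability at most $2\omega/D$, and on it the error is at most 4. Hence

$$E|\hat r_x(t)-r_x(t)|\le11Mn^{-1/2}e^{3t+t^2}\le11Mn^{-1/4},$$

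because $T\ge1$ and $3t+t^2\le4T^2=(\log n)/4$. Averaging over $t$ and adding the two groups completes the proof. ∎
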